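# The Sample Expected Shortfall of a Summably Mixing Series Is Superconsistent at Only Finitely Many Levels

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Normal inference for the expected shortfall of dependent losses requires a positive long-run variance. We ask at which tail levels this can fail. Call a level *exceptional* if the sample expected shortfall converges there faster than $n^{-1/2}$. For a stationary series with summable $\alpha$-mixing coefficients, an integrable upper tail and a density locally bounded away from zero on its interval of support, we prove that only finitely many levels are exceptional. Their number is at most 16 times the mixing time, and this order is attained. At an exceptional level where the density is continuous, the rate is exactly $n^{-1}$ and the limit is not normal. We also determine which exceptional sets are possible for each such marginal. Under geometric mixing, every finite set occurs if the upper tail has an exponential moment, and only the empty set occurs otherwise. An equally sharp moment criterion holds under polynomial mixing.

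**KEYWORDS:** coboundary, expected shortfall, kernel estimator, long-run variance, value at risk, weak dependence

## 1. INTRODUCTION

Let $Y_1,\dots,Y_n$ be the losses on a position in $n$ consecutive periods, taken from a strictly stationary series $\{Y_t\}_{t\in\mathbb Z}$ with continuous marginal distribution $F$. For a tail probability $p\in(0,1)$, the value at risk (VaR) and the expected shortfall (ES) are

$$\nu_p=\inf\{y:F(y)\ge 1-p\},\qquad \mu_p=E(Y_t\mid Y_t>\nu_p).$$

Scaillet (2004) proposed a kernel estimator of $\mu_p$. Chen (2008) compared it with the average of the largest losses under geometric $\alpha$-mixing. He found that smoothing brings none of the variance reduction that it brings to the VaR (Chen and Tang, 2005). Both estimators have asymptotic variance $\sigma^2(p)/(np^2)$, where

$$\sigma^2(p)=\sum_{k\in\mathbb Z}\operatorname{Cov}\{(Y_0-\nu_p)_+,(Y_k-\nu_p)_+\}. \tag{1}$$

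For independent losses, Zwingmann and Holzmann (2016) removed the smoothness requirements on $F$.

Standardizing either estimator presupposes $\sigma^2(p)>0$. Under dependence the terms of (1) can cancel. For instance, let $\epsilon_t$ be independent and uniform on $[0,1]$, and put

$$U_t=\max(\epsilon_t,\ \epsilon_{t-1}-\tfrac12),\qquad Y_t=\epsilon_t-U_{t-1}+\tfrac12 .$$

This series is 2-dependent, $\nu_{7/8}=0$, and $(Y_t)_+=\frac12+U_t-U_{t-1}$. The excess losses telescope, so $\sigma^2(7/8)=0$.

At how many levels can one series behave in this way? Can it happen at $p=0.01$, or for normal losses, or for heavy-tailed losses? What does the estimator do then?

We answer these questions for series with summable mixing coefficients, under the mild condition (ii) on $F$ in Section 3. The levels concerned always form a finite set, whose largest possible size is of the order of the mixing time. Whether the set can be nonempty is decided exactly by comparing the upper tail of $F$ with the mixing rate. Under geometric mixing, for example, any finite set can occur for normal losses, and no such level can occur for Student losses.

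The closest earlier work concerns a single function of a stationary series. If its autocovariances $\gamma_k$ satisfy $\sum k|\gamma_k|<\infty$, a zero long-run variance makes it a square integrable coboundary (Ibragimov and Linnik, 1971, Chapter 18). This covers (1) under geometric mixing with $2+\delta$ moments, but it does not say at which levels a coboundary is possible. Nor does it cover the sharp central limit theorems for $\alpha$-mixing series, which allow a zero variance (Doukhan, Massart and Rio, 1994) or exclude it by assumption (Merlevède and Peligrad, 2000).

Bradley (1981) proved linear growth of unbounded variances under a condition on correlations between block sums. Bradley (1994, 2000) studied dissipation and tightness of partial sums under $\alpha$-mixing. Our Lemma 1 supplies a rate: if $\alpha(k)=O(1/k)$, centered sums that are $o_p(\sqrt n)$ along a subsequence are tight. Wang and Wang (2015) constructed sequences with a prescribed marginal and stochastically bounded centered sums, with no mixing requirement. We know of no earlier bound on the number of degenerate levels and no earlier characterization of the marginals that allow them.

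Section 2 defines the estimators, Section 3 states the results, and Section 4 gives the consequences for standard errors. The proofs are in the Appendix.

## 2. NONPARAMETRIC ESTIMATORS

Let $Y_{(r)}$ be the $r$th order statistic. The sample VaR is $\hat\nu_p=Y_{(\lfloor n(1-p)\rfloor+1)}$, and the sample ES is

$$\hat\mu_p=\hat\nu_p+\frac1{np}\sum_{t=1}^n(Y_t-\hat\nu_p)_+ . \tag{2}$$

When $np$ is an integer, this is the average of the $np$ largest losses. In general it exceeds the average of the $\lceil np\rceil$ largest losses by $(1-np/\lceil np\rceil)(\hat\mu_p-\hat\nu_p)=O_p(n^{-1})$. The following definition is therefore the same for both versions.

**Definition.** A level $p\in(0,1)$ is *exceptional* if $\sqrt n(\hat\mu_p-\mu_p)\to0$ in probability. The set of exceptional levels is denoted by $\mathcal E$.

Let $K$ be a kernel, $h>0$ a bandwidth, and $G(u)=\int_u^\infty K(v)\,dv$. The kernel VaR estimator $\hat\nu_{p,h}$ is a solution $x$ of $n^{-1}\sum_tG\{(x-Y_t)/h\}=p$. The kernel ES estimator is

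$$\hat\mu_{p,h}=\frac1{np}\sum_{t=1}^nY_t\,G\{(\hat\nu_{p,h}-Y_t)/h\}. \tag{3}$$

## 3. MAIN RESULTS

Let $\mathcal F_a^b$ be the completed $\sigma$-field generated by $\{Y_t:a\le t\le b\}$, and let

$$\alpha(k)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\mathcal F_{-\infty}^0,\ B\in\mathcal F_k^\infty\}.$$

The *mixing time* is $\tau=\min\{k\ge1:\alpha(k)\le1/8\}$. Mixing is *geometric* if $\alpha(k)\le C\rho^k$ for some $\rho<1$. We use the following conditions.

(i) $\{Y_t\}$ is strictly stationary and $\sum_k\alpha(k)<\infty$.

(ii) $E(Y_0)_+<\infty$, and $F$ has a density $f$ that vanishes outside an open interval $J$, possibly unbounded, and is bounded away from zero on compact subsets of $J$.

(iii) $K$ is a bounded symmetric probability density on $[-1,1]$ with variance $\sigma_K^2$. Moreover $h\to0$ and $nh^2\to\infty$.

Write $c_p=E(Y_0-\nu_p)_+=p(\mu_p-\nu_p)$. The counterpart of (1) for the VaR is

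$$\gamma^2(p)=\sum_{k\in\mathbb Z}\operatorname{Cov}\{I(Y_0\le\nu_p),I(Y_k\le\nu_p)\}.$$

Call a function $\varphi$ *balanced* if $E|\varphi(Y_0)|<\infty$ and

$$\varphi(Y_t)-E\varphi(Y_0)=U_t-U_{t-1}\quad\text{a.s.}, \tag{4}$$

where $U_t=g(\{Y_{t+j}\}_{j\in\mathbb Z})$ for a real measurable $g$. No moment of $U_t$ is required. Balanced functions form a linear space containing the constants.

The first theorem describes the estimators at an exceptional level.

**Theorem 1.** *Assume (i) and (ii). Then $\gamma^2(p)>0$ for every $p\in(0,1)$, and the following are equivalent:*

*(a) $p\in\mathcal E$;*

*(b) $\sqrt n(\hat\mu_p-\mu_p)\to0$ in probability along some subsequence;*

*(c) the function $(y-\nu_p)_+$ is balanced.*

*If these hold and $f$ is continuous at $\nu_p$, then*

$$np(\hat\mu_p-\mu_p)\xrightarrow{d}U'-U-\frac{\gamma^2(p)}{2f(\nu_p)}Z^2, \tag{5}$$

*where $U,U',Z$ are independent, $Z$ is standard normal, and $U,U'$ have the law of $U_0$ in (4). No centering and scaling gives $\hat\mu_p$ a nondegenerate normal limit. If (iii) also holds, then*

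$$h^{-2}(\hat\mu_{p,h}-\mu_p)\xrightarrow{p}-\frac{\sigma_K^2f(\nu_p)}{2p}. \tag{6}$$

Thus, when $f$ is continuous, an error that is $o_p(n^{-1/2})$ is of exact order $n^{-1}$. The two estimators are then no longer equivalent to first order, since under (iii) the kernel estimator has the slower rate $h^2$.

The second theorem limits where this can happen.

**Theorem 2.** *Under (i) and (ii):*

*(a) $\mathcal E$ has at most $16\tau$ elements, and each is at least $1/(8\tau)$.*

*(b) If $p\in\mathcal E$, then for every integer $k\ge0$,*

$$E\{Y_0-\nu_p-(2k+1)c_p\}_+\le4c_p\,\alpha(k+1). \tag{7}$$

*The bound on $|\mathcal E|$ has the right order. There is an absolute constant $C_0$ such that, for each $d\ge2$, some bounded geometrically mixing series satisfying (ii) has $|\mathcal E|\ge d$ and $\tau\le C_0d$.*

Inequality (7) has a simple explanation. The centered sum of excess losses can fall by at most $c_p$ per period. A large loss therefore takes a long time to cancel, and the series must remember it for that long.

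The third theorem shows that finiteness and the tail restriction are the only obstructions.

**Theorem 3.** *Let $F$ satisfy (ii), and let $\mathcal P$ be a nonempty finite subset of $(0,1)$.*

*(a) A stationary geometrically mixing series with marginal $F$ and $\mathcal E=\mathcal P$ exists if and only if $\int e^{\lambda y}\,dF(y)<\infty$ for some $\lambda>0$.*

*(b) Let $r\ge2$. A stationary series with marginal $F$, $\sum_kk^{r-2}\alpha(k)<\infty$ and $\mathcal E=\mathcal P$ exists if and only if $\int y_+^r\,dF(y)<\infty$.*

*In both cases the series can be chosen so that the conditional density of $Y_t$ given the past lies between $f/2$ and $3f/2$, and*

$$P(Y_t\le y\mid\mathcal F_{-\infty}^{t-1})=F(y)\quad\text{for all $y$ in a fixed neighborhood of }\{\nu_p:p\in\mathcal P\}. \tag{8}$$

The construction tilts each loss against the accumulated imbalance. This idea comes from the biased coin of Efron (1971) and the online thinning of Dwivedi et al. (2019). Here the tilt is chosen so that stationarity forces the marginal to be exactly $F$.

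## 4. STANDARD ERRORS

Let $Q(u)=\inf\{x\ge0:P(Y_0>x)\le u\}$. In addition to (i) and (ii), suppose that

$$E(Y_0)_+^2<\infty\quad\text{and}\quad\sum_{k\ge1}\int_0^{\alpha(k)}Q^2(u)\,du<\infty. \tag{9}$$

This holds, for example, under geometric mixing with $E(Y_0)_+^{2+\delta}<\infty$. By Doukhan, Massart and Rio (1994), the series (1) then converges, and the centered sum of excess losses divided by $\sqrt n$ has limit $N(0,\sigma^2(p))$. Lemma 3 below gives

$$\sqrt n(\hat\mu_p-\mu_p)\xrightarrow{d}N(0,p^{-2}\sigma^2(p)),\qquad\text{so}\qquad\mathcal E=\{p:\sigma^2(p)=0\}.$$

Under these conditions, standardization by $\sigma(p)$ is therefore valid at all but at most $16\tau$ levels, and at every $p<1/(8\tau)$. It is valid at every level for a geometrically mixing series with a power-law or lognormal upper tail, whatever the form of the dependence. These statements give positivity only, with no numerical lower bound for $\sigma^2(p)$.

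For light tails, positivity does not follow from the usual regularity conditions. Take $F$ standard normal and $\mathcal P=\{0.01,0.025\}$ in Theorem 3(a). The series is geometrically mixing and has all moments. By (8), the joint distribution function of $(Y_0,Y_k)$ equals $F(y)F(y')$ near $(\nu_p,\nu_p)$, and the VaR violations at each of the two levels are independent Bernoulli variables. Yet the sample ES has the non-normal limit (5) at both levels. Limit theorems standardized by the long-run variance, such as those of Chen (2008), thus need positivity as a separate hypothesis, or a condition implying it.

## APPENDIX: PROOFS

We use three standard facts.

First, complex variables of modulus at most 1 that are measurable for $\mathcal F_{-\infty}^0$ and $\mathcal F_k^\infty$, respectively, have covariance at most $16\alpha(k)$ in modulus.

Second, a stationary ergodic real sequence whose partial sums are tight has the form $U_t-U_{t-1}$, with $U_t$ a fixed measurable function of the shifted sequence (Schmidt, 1977; see also Bradley, 1995).

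Third,

$$A\overset{d}{=}A'\ \text{ and }\ E|A'-A|<\infty\quad\Longrightarrow\quad E(A'-A)=0. \tag{A.1}$$

To see (A.1), truncate both variables at $\pm M$ and use dominated convergence.

Since $\alpha$ is nonincreasing, (i) implies $\alpha(k)=O(1/k)$. Strong mixing also implies ergodicity.

**Lemma 1.** *Let $\{Y_t\}$ be strictly stationary with $\alpha(k)=O(1/k)$, and let $E|\varphi(Y_0)|<\infty$. Put $\xi_t=\varphi(Y_t)-E\varphi(Y_0)$ and $S_n=\sum_{t=1}^n\xi_t$. If $S_n/\sqrt n\to0$ in probability along a subsequence, then $\varphi$ is balanced.*

*Proof.* Let $\phi_n(s)=Ee^{isS_n}$, $u_n=|\phi_n|^2$ and $d_n=1-u_n$. Then $u_n$ is the characteristic function of the symmetrization of $S_n$. Since $1-\cos2x\le4(1-\cos x)$,

$$d_n(s/2)\ge d_n(s)/4. \tag{A.2}$$

Deleting the first $\min(k,n')$ terms of $S_{n+n'}-S_n$ shows that

$$|\phi_{n+n'}(s)-\phi_n(s)\phi_{n'}(s)|\le2k|s|E|\xi_0|+16\alpha(k).$$

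Take $k=\lceil s^{-1/2}\rceil$. There is then a constant $C$ such that, for $0<s\le1$ and all positive integers $n,n',M$,

$$u_{n+n'}(s)\le u_n(s)u_{n'}(s)+C\sqrt s,\qquad u_{Mn}(s)\le e^{-Md_n(s)}+CM\sqrt s. \tag{A.3}$$

The second inequality follows by iterating the first.

Suppose the symmetrized sums are not tight. Their characteristic functions are then not equicontinuous at zero. Hence there is $\eta\in(0,1/10]$ such that $d_N(s)\ge\eta$ for pairs $(N,s)$ with $s>0$ arbitrarily small. Put $\theta=4/(3\sqrt2)<1$. Fix such a pair with $s\le1$ and $4C\sqrt s/(1-\theta)\le\eta/10$. Define

$$x_0=\eta,\qquad x_{j+1}=x_j-\eta^2(3/4)^j-4C\sqrt s\,\theta^j .$$

The total decrease is at most $4\eta^2+\eta/10$, so $\eta/2\le x_j\le\eta$. We claim that

$$d_{3^jN}(2^{-j}s)\ge(3/4)^jx_j\qquad(j\ge0). \tag{A.4}$$

This holds for $j=0$. Assume it for $j$, and call its right side $y$. By (A.2) and (A.3) with $M=3$,

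$$d_{3^{j+1}N}(2^{-j-1}s)\ge1-e^{-3y/4}-3C\sqrt s\,2^{-j/2}\ge\tfrac34y-\tfrac9{32}y^2-3C\sqrt s\,2^{-j/2}\ge(3/4)^{j+1}x_{j+1}.$$

This proves (A.4).

For $n\ge N$, choose $j$ with $4^jN\le n<4^{j+1}N$. Set $s_n=2^{-j}s$ and $M=\lfloor n/(3^jN)\rfloor$, so that $\frac12(4/3)^j\le M\le4(4/3)^j$. Split $S_n$ into $M$ blocks of length $3^jN$ and a remainder. By (A.3) and (A.4),

$$u_n(s_n)\le e^{-\eta/4}+C(M+1)\sqrt{s_n}=e^{-\eta/4}+O(\theta^j).$$

But $s_n\sqrt n\le2s\sqrt N$, so the hypothesis gives $u_n(s_n)\to1$ along a subsequence. This is a contradiction.

The symmetrized sums are therefore tight. By the weak symmetrization inequality, so is $S_n-b_n$, where $b_n$ is a median of $S_n$. Stationarity then shows that $|b_{n+n'}-b_n-b_{n'}|$ is bounded by a constant $B$. Thus $b_n+B$ is subadditive and $b_n-B$ is superadditive, which gives $|b_n-nb|\le B$ for some $b$. The ergodic theorem forces $b=0$. Hence $S_n$ is tight, and Schmidt's theorem applies. $\square$

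**Lemma 2.** *Assume (i), and let $\varphi$ satisfy (4). Then $U_0$ is measurable for both $\mathcal F_{-\infty}^0$ and $\mathcal F_1^\infty$. If also $\varphi\ge0$ and $c=E\varphi(Y_0)>0$, then*

$$P\{\varphi(Y_0)>0\}\ge1/(8\tau), \tag{A.5}$$

$$E\{\varphi(Y_0)-(2k+1)c\}_+\le4c\,\alpha(k+1)\qquad(k\ge0). \tag{A.6}$$

*Proof.* The function $a(x)=E\arctan(U_0+x)$ is continuous and strictly increasing. By the ergodic theorem and the Lipschitz property of $\arctan$, almost surely $n^{-1}\sum_{j=1}^n\arctan(U_j+x)\to a(x)$ for all $x$ simultaneously. Taking $x=-U_0$ gives

$$a(-U_0)=\lim_nn^{-1}\sum_{j=1}^n\arctan(U_j-U_0).$$

The right side is $\mathcal F_1^\infty$-measurable by (4), hence so is $U_0$. Using $U_{-j}$ in place of $U_j$ gives measurability for $\mathcal F_{-\infty}^0$. Consequently

$$P(A)P(B)\le P(A\cap B)+\alpha(k+1)\qquad\text{for }A\in\sigma(U_0),\ B\in\sigma(U_k). \tag{A.7}$$

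Now let $\varphi\ge0$, and shift $U_t$ by a constant so that 0 is a median. If $\varphi(Y_1)=\dots=\varphi(Y_\tau)=0$, then $U_\tau=U_0-\tau c<U_0$. So $P(U_0\le0,\,U_\tau\ge0)\le\tau P\{\varphi(Y_0)>0\}$. By (A.7), $\frac14\le\tau P\{\varphi(Y_0)>0\}+\frac18$, which is (A.5).

Next, $U_k\ge U_0-kc$. Thus $\{U_0>kc\}$ is disjoint from $\{U_k\le0\}$, and $\{U_0\ge0\}$ is disjoint from $\{U_k<-kc\}$. By (A.7) and stationarity,

$$P(U_0>kc)\le2\alpha(k+1),\qquad P(U_0<-kc)\le2\alpha(k+1).$$

Let $\zeta(u)=(u-kc)_+-(-kc-u)_+$ and $D=\zeta(U_1)-\zeta(U_0)$. The function $\zeta$ is nondecreasing and 1-Lipschitz. So $D$ is integrable, $D\ge-c$, and $ED=0$ by (A.1). Moreover $D<0$ requires $U_0>kc$ or $U_1<-kc$. Therefore

$$ED_+=ED_-\le4c\,\alpha(k+1).$$

Finally, $|\zeta(u)-u|\le kc$ gives $D\ge\varphi(Y_1)-(2k+1)c$, and (A.6) follows. $\square$

Let $F_n$ be the empirical distribution function. In the next lemma and the proof of Theorem 1, write $\nu=\nu_p$ and

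$$S_n=\sum_{t=1}^n\{(Y_t-\nu)_+-c_p\},\qquad Z_n=\sqrt n\{F_n(\nu)-F(\nu)\},\qquad H_n(x)=px+\frac1n\sum_{t=1}^n(Y_t-x)_+ .$$

The function $H_n$ is the criterion of Rockafellar and Uryasev (2002). The quadratic remainder below goes back to Vervaat (1972).

**Lemma 3.** *Under (i) and (ii), $np(\hat\mu_p-\mu_p)=S_n-R_n$ with $0\le R_n=O_p(1)$. If $f$ is continuous at $\nu$, then $R_n=Z_n^2/\{2f(\nu)\}+o_p(1)$.*

*Proof.* The function $H_n$ is convex with right derivative $F_n(x)-(1-p)$, so $\hat\nu_p$ minimizes it. Also $H_n(\hat\nu_p)=p\hat\mu_p$ and $H_n(\nu)=p\mu_p+S_n/n$. The identity therefore holds with $R_n=n\{H_n(\nu)-H_n(\hat\nu_p)\}\ge0$.

The empirical frequency of an interval of probability $q$ has variance at most $v(q)/n$, where $v(q)=q+2\sum_{k\ge1}\min\{\alpha(k),q\}$. By (i), $v$ is bounded and $v(q)\to0$ as $q\to0$. Chebyshev's inequality at the points $\nu\pm M/\sqrt n$, together with (ii), gives $\hat\nu_p-\nu=O_p(n^{-1/2})$. By convexity, $R_n\le\sqrt n|\hat\nu_p-\nu||Z_n|=O_p(1)$.

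Suppose $f$ is continuous at $\nu$. Uniformly for $|s|\le M$,

$$n\{H_n(\nu+s/\sqrt n)-H_n(\nu)\}=\int_0^s\sqrt n\{F_n(\nu+u/\sqrt n)-F(\nu)\}\,du=sZ_n+\tfrac12f(\nu)s^2+o_p(1).$$

Indeed, the random part of the error is at most $\int_{-M}^M|\sqrt n(F_n-F)(\nu+u/\sqrt n)-Z_n|\,du$, whose mean tends to zero because $v(0+)=0$. The minimizers $\sqrt n(\hat\nu_p-\nu)$ and $-Z_n/f(\nu)$ are both tight. Taking minima proves the last assertion. $\square$

**Proof of Theorem 1.** Suppose $\gamma^2(p)=0$. Then $\operatorname{Var}Z_n\to0$, so $I(y\le\nu)$ is balanced by Lemma 1. We now use the classical eigenfunction argument (Furstenberg, Keynes and Shapiro, 1973). With $U_t$ the corresponding sequence in (4), the variables $\omega_t=e^{2\pi iU_t}$ satisfy $\omega_k=e^{2\pi ikp}\omega_0$. The case $k=1$ gives $E\omega_0=0$. Hence $1=|E\omega_k\bar\omega_0|\le16\alpha(k+1)$ for all $k$, by the measurability in Lemma 2. This is impossible, so $\gamma^2(p)>0$.

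Clearly (a) implies (b). Lemmas 3 and 1 show that (b) implies (c). Under (c), $S_n=U_n-U_0=O_p(1)$, and Lemma 3 gives (a).

For (5), the central limit theorem for bounded sequences with summable $\alpha(k)$ gives $Z_n\to N(0,\gamma^2(p))$ in distribution (Ibragimov and Linnik, 1971, Theorem 18.5.4). Deleting the first and last $k_n=\lfloor n^{1/4}\rfloor$ summands changes $Z_n$ by $o(1)$. By Lemma 2, $U_0$ is $\mathcal F_{-\infty}^0$-measurable and $U_n$ is $\mathcal F_{n+1}^\infty$-measurable. The joint characteristic function of $(U_0,Z_n,U_n)$ therefore factorizes up to $32\alpha(k_n)+o(1)$. Lemma 3 now yields (5).

The limit has a nondegenerate chi-squared variable as an independent summand. By Cramér's decomposition theorem it is not normal. The convergence of types theorem then excludes a nondegenerate normal limit under any centering and scaling.

For (6), write $\tilde\nu=\hat\nu_{p,h}$. The function

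$$n^{-1}\sum_tG\{(x-Y_t)/h\}=\int K(u)\{1-F_n(x-hu)\}\,du$$

is nonincreasing in $x$. For fixed $\varepsilon>0$, its value at $x=\nu\pm\varepsilon h$ is $p\mp\varepsilon hf(\nu)+o(h)+O_p(n^{-1/2})$. Since $nh^2\to\infty$, it follows that $\tilde\nu-\nu=o_p(h)$.

Let $L(u)=u_+-uG(-u)=|u|G(|u|)$. This function is Lipschitz, vanishes outside $[-1,1]$, and has integral $\sigma_K^2/2$. The equation defining $\tilde\nu$ gives

$$p\hat\mu_{p,h}=H_n(\tilde\nu)-h\int L\{(y-\tilde\nu)/h\}\,dF_n(y). \tag{A.8}$$

Put $\Delta_n=\int_{\nu-2h}^{\nu+2h}|F_n-F|\,dy$, which is $O_p(hn^{-1/2})=o_p(h^2)$. On the event $|\tilde\nu-\nu|\le h$,

$$|H_n(\tilde\nu)-H_n(\nu)|\le O\{(\tilde\nu-\nu)^2\}+\Delta_n=o_p(h^2).$$

Also $H_n(\nu)-p\mu_p=S_n/n=o_p(h^2)$. Integration by parts shows that replacing $F_n$ by $F$ in the last term of (A.8) costs $O(\Delta_n)$. That term is therefore $h^2f(\nu)\sigma_K^2/2+o_p(h^2)$, which proves (6). $\square$

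**Proof of Theorem 2.** If $p\in\mathcal E$, apply Lemma 2 to $\varphi(y)=(y-\nu_p)_+$. This gives $p\ge1/(8\tau)$ and (7).

Let $x_1<\dots<x_N$ be the VaRs at $N\ge2$ exceptional levels, and put $x_0=-\infty$ and $x_{N+1}=\infty$. For $1\le i\le N$, let $\varphi_i$ be the continuous function with $\varphi_i(x_j)=\delta_{ij}$ for $1\le j\le N$ that is linear between these knots and constant beyond $x_1$ and $x_N$. It is a constant plus a linear combination of the functions $(y-x_j)_+$, so it is balanced. It is nonnegative, and positive exactly on $(x_{i-1},x_{i+1})$. Each point lies in at most two of these intervals. Summing (A.5) over $i$ gives $N/(8\tau)\le2$.

*Sharpness.* Let $J=(0,d+1)$ and $m=4(d+1)$. We form a random block as follows. Draw its length $\ell$ uniformly from $\{m,\dots,2m\}$, and put $\lambda=\ell/(d+1)\ge4$. For $0\le i\le d$, let

$$N_i=\lfloor\lambda(d-i)\rfloor,\qquad n_i=N_{i-1}-N_i,\qquad s_i=\lambda(d-i+\tfrac12)-N_i,$$

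where $N_{-1}=\ell$. Then $0<s_i<\lambda/2+1\le\lambda-1<n_i$. Place $n_i$ points in $(i,i+1)$, with fractional parts drawn uniformly from $\{v\in(0,1)^{n_i}:\sum v_j=s_i\}$. List the $\ell$ points cell by cell. Exactly $N_i$ of them exceed $i+1$, so

$$\sum_{y\text{ in the block}}\min\{(y-i)_+,1\}=N_i+s_i=\ell\,\frac{d-i+1/2}{d+1}. \tag{A.9}$$

Let $\{Y_t\}$ be the stationary version of a concatenation of independent blocks. Its marginal is absolutely continuous. Blocks with $\ell=m$ have $n_i=4$ and $s_i=2$, and they alone contribute a density bounded below on $J$. Thus (ii) holds.

On $J$ we have $(y-i)_+=\sum_{j=i}^d\min\{(y-j)_+,1\}$. By (A.9), the centered partial sums of $(Y_t-i)_+$ are therefore bounded for $i=1,\dots,d$. Once (i) is checked, Lemma 3 gives $|\mathcal E|\ge d$.

Let $A_t\in\{1,\dots,2m\}$ be the time from $t$ to the first block start after $t$. This is a Markov chain. For independent block lengths and each integer $l\in[6m,9m]$,

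$$P(\ell_1+\dots+\ell_5=l)\ge\kappa/m$$

with an absolute constant $\kappa\in(0,1)$. Indeed, with probability bounded below, $\ell_1,\dots,\ell_4$ all lie within $m/20$ of $l/5$, and the required value of $\ell_5$ is then admissible.

A block start in $(8m,9m]$ must be the first one after $8m$. Hence $P(A_{8m}=j\mid A_0=a)\ge\kappa/m$ for all $a$ and all $1\le j\le m$. By Doeblin's argument, the law of $A_{8mk}$ given $A_0$ is within $(1-\kappa)^k$ of stationarity in total variation.

The observations from time $t+2m$ onward lie in blocks starting after $t$. Given all earlier blocks, their law depends only on $A_t$. Therefore $\alpha(8mk+2m)\le(1-\kappa)^k$. This gives geometric mixing and $\tau\le C_0d$. $\square$

For the last proof we need the following results on Markov chains. Let $\mathsf P$ be an irreducible aperiodic kernel, $C$ a small set, and $V\ge1$ a finite function bounded on $C$. For an invariant probability $\pi$, write $\beta(k)=\int\|\mathsf P^k(u,\cdot)-\pi\|_{TV}\,\pi(du)$.

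(M1) If $\mathsf PV\le\rho V+bI_C$ with $\rho<1$, then $\pi$ exists and $\beta(k)$ decays geometrically (Meyn and Tweedie, 2009, Theorems 14.3.7 and 15.0.1).

(M2) If $\mathsf PV\le V-cV^{1-1/s}+bI_C$ with $s\ge1$ and $c>0$, then $\pi$ exists and $\pi(V^{1-1/s})<\infty$. If also $\pi(V)<\infty$, then $\sum_kk^{s-1}\beta(k)<\infty$ (Tuominen and Tweedie, 1994, Section 4, with Jarner and Roberts, 2002, Section 3).

**Proof of Theorem 3.** *Necessity.* Let $\Pi(x)=E(Y_0-x)_+$, which is nonincreasing. Under geometric mixing, (7) makes $\Pi$ decay exponentially. Since $P(Y_0>x+1)\le\Pi(x)$, an exponential moment exists. If $\sum k^{r-2}\alpha(k)<\infty$, then (7) gives

$$E(Y_0)_+^r=r(r-1)\int_0^\infty x^{r-2}\Pi(x)\,dx<\infty .$$

*Construction.* In both cases we may now assume $\int y_+^2\,dF<\infty$. Let $x_1<\dots<x_d$ be the VaRs at the levels in $\mathcal P$. They cut $J$ into open cells $J_0,\dots,J_d$, listed from left to right.

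Let $\Phi_j(y)$ be $(y-x_j)_+-(y-x_{j+1})_+$ minus its mean under $F$, with the second term omitted when $j=d$. The vector $\Phi=(\Phi_1,\dots,\Phi_d)$ is constant on $J_0$. On $J_j$ with $j\ge1$, its derivative is the $j$th unit vector.

For $1\le j\le d$, choose a bounded function $\psi_j$ with compact support in $J_j$ such that $\int\psi_j\,dF=0$ and $\int y\psi_j\,dF=1$. Then $\int\Phi_i\psi_j\,dF=\delta_{ij}$. Put $\psi=(\psi_1,\dots,\psi_d)$, fix $\varepsilon>0$ with $\varepsilon\sup|\psi|\le1/2$, and write $\langle u\rangle=(1+|u|^2)^{1/2}$.

Define a Markov chain $B_t$ on $\mathbb R^d$, with kernel $\mathsf P$, as follows. Given the past and $B_{t-1}=u$, draw $Y_t$ from the density

$$f(y)\{1-\varepsilon\,\psi(y)\cdot u/\langle u\rangle\}, \tag{A.10}$$

and set $B_t=u+\Phi(Y_t)$. This density lies between $f/2$ and $3f/2$, and

$$E\{\Phi(Y_t)\mid B_{t-1}=u\}=-\varepsilon u/\langle u\rangle. \tag{A.11}$$

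*Small sets.* Let $T_n=\sum_{t=1}^n\Phi(Y'_t)$, where the $Y'_t$ are independent with law $F$. Then $\mathsf P^n(u,\cdot)\ge2^{-n}P(u+T_n\in\cdot)$.

Restrict each $Y'_j$, $1\le j\le d$, to a compact subinterval of $J_j$. On this event $T_d$ is a constant plus $(Y'_1,\dots,Y'_d)$. So its law dominates a positive multiple of Lebesgue measure on some cube $a+[-b,b]^d$. The same then holds for $T_{dN}$ on $Na+[-Nb/2,Nb/2]^d$.

The increments of $T_n$ have mean zero and finite covariance, which is nonsingular by what was just shown. By the central limit theorem, for large $N$ each of $T_{N^2}$ and $T_{N^2+1}$ falls in $-Na+[-Nb/4,Nb/4]^d$ with positive probability. Hence, for both $n=dN+N^2$ and $n=dN+N^2+1$, the law of $T_n$ dominates a positive multiple of Lebesgue measure on $[-Nb/4,Nb/4]^d$. As $N$ is arbitrarily large, the chain is Lebesgue irreducible and aperiodic, and all bounded sets are small.

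*Drift.* The increment $\langle u+z\rangle-\langle u\rangle$ is at most $|z|$ in absolute value. For fixed $z$, it differs from $z\cdot u/\langle u\rangle$ by $o(1)$ as $|u|\to\infty$.

Suppose $\int y_+^r\,dF<\infty$, so that $\int|\Phi|^r\,dF<\infty$. For $1\le s\le r$, let $V_s(u)=\langle u\rangle^s$. We have

$$|V_s(u+z)-V_s(u)|\le s|z|(1+|z|)^{s-1}\langle u\rangle^{s-1}.$$

Dominated convergence and (A.11) give

$$\{\mathsf PV_s(u)-V_s(u)\}/\langle u\rangle^{s-1}\to-s\varepsilon\qquad\text{as }|u|\to\infty .$$

The left side is bounded on bounded sets, so $V_s$ satisfies the drift condition in (M2). Taking $s=r$ gives an invariant law $\pi$ with $\pi(V_{r-1})<\infty$. Taking $s=r-1$ then gives $\sum k^{r-2}\beta(k)<\infty$.

If $F$ has an exponential moment, let $V(u)=e^{\lambda\langle u\rangle}$. The inequality $e^x\le1+x+x^2e^{|x|}/2$ gives

$$\limsup_{|u|\to\infty}\frac{\mathsf PV(u)}{V(u)}\le1-\lambda\varepsilon+\lambda^2\int|\Phi|^2e^{\lambda|\Phi|}\,dF .$$

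This is less than 1 for small $\lambda>0$, so (M1) applies.

*The marginal and the mixing rate.* Take the stationary two-sided version of $(B_t,Y_t)$. The Markov property gives $\alpha(k+1)\le\beta(k)$, so $\{Y_t\}$ mixes at the required rate.

The difference $B_1-B_0=\Phi(Y_1)$ is integrable, so it has mean zero by (A.1). By (A.11), $E(B_0/\langle B_0\rangle)=0$. Averaging (A.10) now shows that $Y_t$ has density exactly $f$.

Each $\psi_j$ has zero $F$-integral and is supported away from the endpoints of its cell, which gives (8). The centered partial sum of $(Y_t-x_j)_+$ is the sum of coordinates $j,\dots,d$ of $B_n-B_0$, so it is tight. By Lemma 3, $\mathcal P\subset\mathcal E$.

*No other level is exceptional.* Suppose $\varphi(y)=(y-\nu)_+$ satisfies (4) for some $\nu$ in a cell $J_i$. By Lemma 2, $U_0$ is measurable for both the past and the future. The Markov property then gives

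$$U_0=E\{U_0\mid(B_t,Y_t),\,t\le0\}=w(B_0)$$

for a measurable $w$. Consequently

$$\varphi(Y_1)+\varphi(Y_2)-2E\varphi(Y_0)=w\{B_0+\Phi(Y_1)+\Phi(Y_2)\}-w(B_0)\quad\text{a.s.}$$

The law of $(B_0,Y_1,Y_2)$ is equivalent to $\pi\otimes F\otimes F$, and $\Phi$ is affine on $J_i$. Fixing a suitable value of $B_0$, we find that $\varphi(y)+\varphi(y')$ equals a function of $y+y'$ for almost every $(y,y')\in J_i^2$. By Fubini's theorem and continuity, for almost every $s$ the function $y\mapsto\varphi(y)+\varphi(s-y)$ is constant on $J_i\cap(s-J_i)$.

Choose $\eta>0$ with $\nu\pm\eta\in J_i$, and let $s\to2\nu$ through such values. The value of this function at $y=s/2$ tends to 0, while its value at $y=\nu+\eta$ tends to $\eta$. This contradiction, together with Theorem 1, proves $\mathcal E=\mathcal P$. $\square$
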